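\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newlist{romanenum}{enumerate}{1}
\setlist[romanenum]{label=(\roman*),leftmargin=*}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mT}{\mathcal{T}}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\out}{out}

\title{One Label, Many Groups:\\ Exact Limits of Unbiased Discretization of Bayes Optimal Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data vendor assigns each person one demographic label, and users then merge the classes into the groups that they study. Dong, Schein, Wang and Garg showed how to choose the most accurate labels with unbiased class counts for one fixed set of classes. We determine how far this optimality can extend to many groups at once. We assume Bayes optimal scores, and compare each group's expected error with the least error that unbiased labels could achieve for that group alone.

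For every family of groups, we find exactly which error ratios can be guaranteed simultaneously on all datasets. Ratios $c_T\geq1$ are achievable if and only if $(c_S-1)(c_T-1)\geq1/4$ for every two groups that are neither equal nor complementary, and $c_S,c_T\geq2$ whenever the two groups cross. The best common ratio is therefore $1$, $3/2$ or $2$. A new joint rule attains $3/2$ on all nodes of any given taxonomy, and no rule guarantees less even for three classes. In comparison, Thompson sampling has worst-case ratio $2$. Aggregate posterior matching has worst-case ratio $2$ for a single class and, with six classes, an unbounded ratio for a merged group.
\end{abstract}

\section{Introduction}

Imputed race and ethnicity labels are produced once and used many times. One analyst asks which voters are Black, another merges several classes to ask which are voters of color, and a third studies a single national origin. All of them read the same column of the same file. Each needs the group under study to have the right size and to contain the right people.

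\citet{dong} show that the usual way to fill this column, taking the most probable class, substantially undercounts minority groups. Two rules remove the bias that discretization causes. \emph{Thompson sampling} draws each label from its predicted distribution. \emph{Aggregate posterior matching} maximizes accuracy subject to the class counts implied by the scores. On North Carolina voters, their accuracies are $0.776$ and $0.841$, respectively. Dong et al.\ also prove that, for Bayes optimal scores, joint optimization attains the Pareto frontier of accuracy and distributional fidelity.

That theorem concerns total accuracy on a fixed set of classes. It gives no guarantee to the user who studies one class or merges several. Such use is routine: Dong et al.\ themselves merge four classes to count voters of color. It will be more common with the granular categories that they and others recommend \citep{movva}. We therefore ask how close one unbiased labeling can come, for every group at once, to the unbiased labeling designed for that group. The best guarantee that we know from earlier work is a factor of $2$ in error, which follows for sampling from the argument of \citet{cover}.

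We answer the question exactly for Bayes optimal scores. Theorem~\ref{thm:region} describes all the worst-case guarantees that can hold together, for any family of groups and any number of classes. There are only two obstructions, and each involves two groups and at most four classes. First, two groups can compete for the same uncertain people. Second, two groups can \emph{cross}, meaning that all four combinations of membership occur among the classes, as when race and Hispanic ethnicity are recorded separately. We construct a joint rule that meets every set of guarantees that these obstructions allow. Theorem~\ref{thm:common} draws out the consequences for a common guarantee, and Theorem~\ref{thm:existing} shows where the existing rules stand. Table~\ref{tab:summary} summarizes the comparison.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Single classes & Nodes of a taxonomy & All merges\\
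\hline\hline
Aggregate posterior matching & $2$ & unbounded & unbounded\\
Thompson sampling & $2$ & $2$ & $2$\\
Best possible unbiased rule & $3/2$ & $3/2$ & $2$\\
\hline
\end{tabular}
\caption{Worst-case ratio of a group's expected error to its own optimum, for Bayes optimal scores and $K\geq6$ classes. The middle column also takes the worst case over taxonomies. In the last row, the rule is told which groups it must serve.}
\label{tab:summary}
\end{table}

For a vendor who wants worst-case guarantees, the results suggest the following.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item Do not assume that optimized granular labels remain good after merging. They can have $10\%$ error on a coarse question whose optimal error is arbitrarily small.
\item If the groups form a known taxonomy, use it. Every node can be served within a factor $3/2$, whatever the depth and the number of classes.
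\item If two supported groups cross, neither can be promised a factor below $2$. Thompson sampling then already has the best common guarantee.
\item Giving one group priority has a cost. A ratio of $1+\varepsilon$ for that group forces a guarantee of at least $1+1/(4\varepsilon)$ for every other group except its complement.
\end{enumerate}

\subsection{Methods summary}

There is a set $\mY$ of $K\geq2$ classes. A \emph{dataset} consists of $N$ probability vectors $q_1,\dots,q_N$ on $\mY$, one per record. Throughout, the scores are \emph{Bayes optimal}: given the observed features, the true class of record $i$ has law $q_i$. Any list of probability vectors can arise in this way. A \emph{labeling} $z$ specifies the probability $z_i(y)$ that record $i$ receives label $y$. Labels may depend on the whole dataset, but given the features they are independent of the true classes.

A \emph{group} is a nonempty proper subset $T\subset\mY$. We write $q_i(T)$ and $z_i(T)$ for sums over the classes in $T$, and $n(T)=\sum_iq_i(T)$ for its expected size.

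\subsubsection{Decision desiderata}

\textbf{(1) Unbiased counts.} A labeling is \emph{unbiased} if $\sum_iz_i(y)=n(y)$ for every class $y$. This is zero expected bias relative to the aggregate posterior of \citet{dong}. Every unbiased labeling can be implemented so that each class count always equals $\lfloor n(y)\rfloor$ or $\lceil n(y)\rceil$ (Section~\ref{sec:details}).

\smallskip\noindent\textbf{(2) Accuracy for each group.} The expected numbers of false negatives and true positives for $T$ are
\[
\miss(T,z)=\sum_iq_i(T)\bigl(1-z_i(T)\bigr),\qquad \hit(T,z)=n(T)-\miss(T,z).
\]
The expected number of false positives is $\miss(T^c,z)$. The two kinds of error differ by $n(T)-\sum_iz_i(T)$, so
\begin{equation}\label{eq:sym}
\miss(T,z)=\miss(T^c,z)\qquad\text{for unbiased }z.
\end{equation}
A user who merges the classes into $T$ and $T^c$ thus has error rate $2\miss(T,z)/N$. Precision and recall, computed from expected counts, both equal $1-\miss(T,z)/n(T)$.

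\paragraph{The single-group benchmark} We compare $\miss(T,z)$ with
\begin{equation}\label{eq:opt}
\opt(T)=\min\Bigl\{\sum_iq_i(T)(1-b_i)\;:\;b\in[0,1]^N,\ \sum_ib_i=n(T)\Bigr\}.
\end{equation}
A minimizer selects the $n(T)$ records with the largest $q_i(T)$, fractionally at the boundary. Any feasible $b$ extends to an unbiased labeling: divide $b_i$ among the classes $y\in T$, and $1-b_i$ among the others, in proportion to $n(y)$. So $\opt(T)$ is the least value of $\miss(T,z)$ over unbiased labelings. If $b$ is optimal for $T$, then $1-b$ is optimal for $T^c$, and $\opt(T)=\opt(T^c)$. We say that $z$ has \emph{ratio at most $c$} on $T$ if $\miss(T,z)\leq c\opt(T)$.

\subsubsection{Overview of decision rules}

\begin{description}
\item[Thompson sampling] is the labeling $z=q$.
\item[Aggregate posterior matching] chooses an unbiased $z$ that maximizes $\sum_{i,y}q_i(y)z_i(y)$. When all $n(y)$ are integers, as in our examples for this rule, the deterministic maximizers are exactly the outputs of the rule of \citet{dong}.
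\item[Confirm and swap] is our rule. It starts from a Thompson label and places the record provisionally in each group whose score clears a random threshold. It then exchanges labels between records to honor these placements as far as the counts permit. Section~\ref{sec:details} gives the definition.
\end{description}

\section{Motivating Examples}

\paragraph{Two groups compete for one person} Take three classes and ten records. One record has scores $(\frac12,\frac12,0)$, and nine have $(\frac1{18},\frac1{18},\frac89)$. Classes 1 and 2 are each owed one label. Either can reach recall $1/2$ by taking the first record. But one of them receives that record with probability at most $1/2$, and its recall is then at most $5/18$. Every unbiased labeling therefore has ratio at least $13/9$ on some class. The bound tends to $3/2$ as the two classes become rarer.

\paragraph{Matching can label only the wrong people} Take ten records with scores $(\frac45,0,\frac15)$ and ten with $(\frac12,\frac12,0)$. Class 3 is owed two labels. Giving one to a record of the first kind costs $3/5$ of a correct label, while giving one to a record of the second kind costs only $1/2$. Matching gives both to people who are certainly not in class 3.

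\paragraph{Matching can fail after a merge} Place two copies of the last example on disjoint triples of classes, and regard the triples as two coarse groups. Give each record of the second kind a very small probability of belonging to the third class of the \emph{other} triple. Matching now sends all third-class labels across the coarse boundary. The coarse error is at least $10\%$, although every person's coarse group is almost certain. We verify the last two examples in the proof of Theorem~\ref{thm:existing}.

\section{Theoretical characterization of simultaneous guarantees}

We first describe what any rule can guarantee, and then analyze the existing rules. Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Formal definitions}

A \emph{family} $\mT$ is a nonempty collection of groups that is closed under complement. By \eqref{eq:sym}, adding complements costs nothing. We call each pair $\{T,T^c\}$ a \emph{question}.

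Groups $S$ and $T$ \textbf{cross} if $S\cap T$, $S\cap T^c$, $S^c\cap T$ and $S^c\cap T^c$ are all nonempty. A member of $\mT$ is \emph{crossed} if it crosses some member of $\mT$, and \emph{uncrossed} otherwise. A single class crosses nothing. A \emph{taxonomy} is a collection of groups, called nodes, any two of which are nested or disjoint. Its nodes and their complements form a family with no crossings.

A \emph{target} assigns a number $c_T=c_{T^c}\in[1,\infty)$ to each question of $\mT$. It is \textbf{achievable} if every dataset, of every size, has an unbiased labeling $z$ such that
\[
\miss(T,z)\leq c_T\opt(T)\qquad\text{for all }T\in\mT.
\]

\subsection{Results: The achievable guarantees}

\begin{theorem}\label{thm:region}
Consider Bayes optimal scores and any family $\mT$. A target $c$ is achievable if and only if, for all $S,T\in\mT$ with $T\notin\{S,S^c\}$:
\begin{romanenum}
\item $(c_S-1)(c_T-1)\geq\frac14$;
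\item if $S$ and $T$ cross, then $c_S\geq2$ and $c_T\geq2$.
\end{romanenum}
\end{theorem}

The lower bounds apply to every unbiased rule, including randomized rules that see the whole dataset. The conditions involve only pairs. Thus, if every two of the guarantees can be met together, then all of them can.

For sufficiency, condition (i) ensures that the provisional placements of a record never contradict one another, and that each group loses few records to the others. These placements need not have the right counts. We show that the counts can be reconciled so that each uncrossed question has its provisional answers overruled in only one direction. One of its two kinds of error then does not grow, and \eqref{eq:sym} says that the two kinds are equal. Condition (ii) leaves enough slack to handle the crossed questions.

\begin{theorem}\label{thm:common}
Consider Bayes optimal scores and any family $\mT$.
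\begin{romanenum}
\item The smallest achievable constant target is $1$ if $\mT$ has one question, $\frac32$ if it has at least two questions and no crossing, and $2$ if it has a crossing.
\item Every dataset has an unbiased labeling $z$ with ratio at most $\frac32$ on all uncrossed members of $\mT$ and at most $2$ on all other members. The same labeling satisfies $\hit(T,z)\geq\frac12\hit(T,q)$ for every uncrossed $T$.
\item The factor $\frac12$ cannot be raised in general. For $K\geq3$ and $\beta>\frac12$, there is a dataset on which every unbiased $z$ with ratio at most $\frac32$ on class $1$ has $\hit(\{2\},z)<\beta\hit(\{2\},q)$.
\end{romanenum}
\end{theorem}

Taking $\mT$ to be all groups, part (ii) gives ratio $3/2$ on every class while keeping Thompson sampling's ratio $2$ on every merge. The bound on true positives matters for groups that are hard to predict, since ratio $3/2$ says nothing when the best possible recall is below $1/3$.

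Part (ii) also controls multiclass accuracy. Let $\mathcal P$ be a partition of $\mY$ into nodes of a taxonomy. The expected number of records labeled in the wrong block is $\sum_{T\in\mathcal P}\miss(T,z)$. Matching run directly on the merged classes $\mathcal P$ makes at least $\sum_{T\in\mathcal P}\opt(T)$ errors in expectation. So one labeling comes within $3/2$ of matching's error at every resolution of the taxonomy.

\subsection{Results: Sampling and matching}

\begin{theorem}\label{thm:existing}
Consider Bayes optimal scores, and take worst cases over datasets.
\begin{romanenum}
\item On every group, Thompson sampling has worst-case ratio exactly $2$.
\item For $K\geq3$, aggregate posterior matching has worst-case ratio exactly $2$ on a single class $y$. It can have $\hit(\{y\},z)=0$ when $\hit(\{y\},q)>0$.
\item If $T$ and $T^c$ each contain at least three classes, the ratio of aggregate posterior matching on $T$ is unbounded. Specifically, for every integer $M\geq1$ there is a dataset of $40M$ records on which $\opt(T)\leq2$, while every matching solution has $\miss(T,z)\geq2M$.
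\end{romanenum}
\end{theorem}

The upper bound in part (i) is the classical one, and we include it for comparison. Parts (ii) and (iii) are consistent with the optimality theorem of \citet{dong}. Matching does maximize accuracy on the original classes, but that objective counts an error inside a coarse group the same as an error between coarse groups.

\section{Discussion}

For one set of classes and one objective, optimal discretization is an assignment problem. When the same labels must answer several questions, there is in general no labeling that is optimal for all of them. The unavoidable loss is a small constant, and the best common guarantee for two or more questions depends only on whether any of them cross. The results also give a reason to use Thompson sampling: no unbiased rule has a better common guarantee over all merges of four or more classes.

\paragraph{Limitations and extensions} Our guarantees concern expected errors under Bayes optimal scores. For other scores they bound the errors that the model predicts, which can differ from the true errors. They are worst-case statements, and we have not measured the ratios on voter files. We study only the unbiased end of the accuracy--fidelity frontier. The lower bound for crossing groups uses unbiased counts for the underlying classes, and not only for the two groups. Finally, we prove that $3/2$ is tight for questions of the form ``$T$ or not''. For multiclass accuracy across the resolutions of a taxonomy we prove only the upper bound, and the best constant there is open.

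\section{Methodological Details}\label{sec:details}

We define confirm and swap for a target that satisfies the conditions of Theorem~\ref{thm:region}. Write $a_T=c_T-1$. By condition (i), at most one question has $a_T<1/2$. If there is one, call it the \emph{priority question} $\{R,R^c\}$, and fix a minimizer $b$ of \eqref{eq:opt} for $R$.

\begin{description}
\item[Sample] For each record $i$, draw a label $t_i\sim q_i$ and a uniform $u_i\in[0,1]$. If there is a priority question, declare exactly one of its sides \emph{eligible} for $i$, namely $R$ with probability $b_i$ and $R^c$ otherwise. These draws are independent. All other members of $\mT$ are always eligible.

\item[Confirm] A group $T$ is \emph{confirmed} for $i$ if it is eligible and $u_i\,q_i(T)>a_T$. The \emph{provisional answers} of record $i$ form the set $\sigma_i\subseteq\mT$ defined by
\begin{equation}\label{eq:sigma}
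T\in\sigma_i\iff
\begin{cases}
T\text{ contains a confirmed group, or}\\
t_i\in T\text{ and }T^c\text{ contains no confirmed group.}
\end{cases}
\end{equation}

\item[Swap] This step acts on the distribution of the outcomes above. Give each triple $(i,\sigma,y)$ the weight $w(i,\sigma,y)=\Pr(\sigma_i=\sigma,\ t_i=y)$. A triple \emph{violates} $T$ if it has positive weight, $T\in\sigma$, and $y\notin T$.

Process the uncrossed questions $\{T,T^c\}$ in any order. While some $(i,\sigma,y)$ violates $T$ and some $(i',\sigma',y')$ violates $T^c$, let $\delta$ be the smaller of their weights. Move weight $\delta$ from $(i,\sigma,y)$ to $(i,\sigma,y')$, and weight $\delta$ from $(i',\sigma',y')$ to $(i',\sigma',y)$. At the end, set $z_i(y)=\sum_\sigma w(i,\sigma,y)$.

\item[Round] Consider the polytope of labelings whose expected class counts lie between $\lfloor n(y)\rfloor$ and $\lceil n(y)\rceil$. Its constraint matrix is the incidence matrix of a bipartite graph and its bounds are integers, so its vertices are integral \citep{hoffman}. Write $z$ as a mixture of vertices and draw one. This preserves all expected errors.
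\end{description}

When $\mT$ is listed explicitly, one can instead solve the linear program that asks for an unbiased $z$ with $\miss(T,z)\leq c_T\opt(T)$ for all $T\in\mT$. Theorem~\ref{thm:region} identifies the targets for which this program is always feasible.

\appendix

\section{Extended Related Work}

\textit{Discretizing demographic predictions.} The model and the matching rule come from \citet{dong}, who build on work such as that of \citet{zhao} on labeling under corpus-level constraints. \citet{chen} and \citet{kurbucz} study a different effect of hard labels, namely the distortion of disparity and regression estimates.

\textit{Estimation with a prescribed output distribution.} Unbiased labeling is the perfect-perception case of the tradeoff introduced by \citet{blau}, who show that posterior sampling loses a factor of $2$ in squared error. For classification, that factor goes back to \citet{cover}. \citet{freirich} express the finite-alphabet tradeoff for one given loss as a linear program. Extending \citet{qian}, they solve the binary case, which contains our benchmark \eqref{eq:opt}. The universal representations of \citet{zhang} and the omnipredictors of \citet{gopalan} serve many objectives, but allow a separate decoding step for each. Our users can only merge the labels that they receive.

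\textit{Hierarchies and trees.} Without count constraints, the Bayes rule for tree distance selects the deepest node with probability at least $1/2$ \citep{ramaswamy}. Our confirmation step is a randomized relative of that rule. \citet{plaud} derive optimal decoders separately for several hierarchical metrics. The idea of recording a position by a pairwise intersecting choice of sides is due to \citet{buneman}. Our swap step adapts the standard fact that optimal transport on a tree uses each edge in only one direction; see \citet{evans}. Hierarchies also govern when random assignments can be rounded \citep{budish}. Our obstructions are of a different kind, since they hold for fractional labelings.

\textit{Our contribution to this literature.} To our knowledge, the characterization in Theorem~\ref{thm:region}, the simultaneous ratio $3/2$ with its lower bound, and the analysis of matching on individual and merged groups are new.

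\section{Theoretical analysis}\label{sec:proofs}

An unbiased labeling never uses a class with $n(y)=0$. An example on a few classes therefore extends to any larger $\mY$ by giving the other classes score zero. All our upper bounds on sampling and on confirm and swap use the following comparison with the benchmark.

\begin{lemma}\label{lem:sum}
Let $s_i=q_i(T)$, let $b$ minimize \eqref{eq:opt} for $T$, and let $a\geq0$. If
\[
g_i\leq(1-b_i)s_i+b_i\,a(1-s_i)\quad\text{for all }i,
\]
then $\sum_ig_i\leq(1+a)\opt(T)$. In particular, this holds if $g_i\leq\min\{s_i,a(1-s_i)\}$ for all $i$.
\end{lemma}

\begin{proof}
Since $\sum_ib_i=\sum_is_i$, we have $\sum_ib_i(1-s_i)=\sum_i(1-b_i)s_i=\opt(T)$. For the last claim, a minimum is at most any convex combination.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:region}: the conditions are necessary}

Let $c$ be achievable, and write $a_T=c_T-1$.

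\medskip\noindent\textbf{Condition (ii).} Suppose that $S$ and $T$ cross. Choose classes
\[
1\in S\cap T^c,\qquad 2\in S\cap T,\qquad 3\in S^c\cap T,\qquad 4\in S^c\cap T^c.
\]
For an integer $M\geq2$, take $M$ records of each of the two kinds
\[
\bigl(1-\tfrac1M,\ \tfrac1M,\ 0,\ 0\bigr)\qquad\text{and}\qquad\bigl(0,\ 0,\ 1-\tfrac1M,\ \tfrac1M\bigr).
\]
The class totals are $(M-1,1,M-1,1)$. Selecting the first kind in \eqref{eq:opt} shows that $\opt(S)=0$. Selecting the second kind shows that $\opt(T)\leq1$.

An unbiased labeling that meets the target has $\miss(S,z)=\miss(S^c,z)=0$. So it gives labels 1 and 2 only to the first kind, and labels 3 and 4 only to the second. The class totals then force
\[
\miss(T,z)=(M-1)\cdot\tfrac1M+1\cdot\bigl(1-\tfrac1M\bigr)=2-\tfrac2M.
\]
Letting $M\to\infty$ gives $c_T\geq2$. By symmetry, $c_S\geq2$.

\medskip\noindent\textbf{Condition (i).} For crossing groups it follows from (ii). Otherwise, after taking complements if necessary, $S\cap T=\emptyset$. Since $T\neq S^c$, we can choose classes $1\in S$, $2\in T$ and $3\notin S\cup T$. For $\alpha\in(0,1)$ and an integer $M\geq2$, take
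\begin{equation}\label{eq:contested}
\text{one record $\star$ with }(\alpha,\ 1-\alpha,\ 0),\qquad M\text{ records with }\bigl(\tfrac{1-\alpha}M,\ \tfrac\alpha M,\ 1-\tfrac1M\bigr).
\end{equation}
The class totals are $(1,1,M-1)$. Selecting $\star$ shows that $\opt(S)\leq1-\alpha$ and $\opt(T)\leq\alpha$. Every unbiased labeling satisfies
\[
\miss(S,z)\geq1-\alpha z_\star(1)-\tfrac1M,\qquad \miss(T,z)\geq1-(1-\alpha)z_\star(2)-\tfrac1M.
\]
Put $r=\alpha/(1-\alpha)$. A labeling that meets the target must therefore have
\[
z_\star(1)\geq1-\frac{a_S}r-\frac1{\alpha M},\qquad z_\star(2)\geq1-a_Tr-\frac1{(1-\alpha)M}.
\]
Add these inequalities, use $z_\star(1)+z_\star(2)\leq1$, and let $M\to\infty$. We get $a_S/r+a_Tr\geq1$ for every $r>0$. The infimum of the left side is $2\sqrt{a_Sa_T}$, so $a_Sa_T\geq1/4$. \qed

\paragraph{The lower bounds tolerate small bias} Fix a dataset on which no unbiased labeling meets a given target. For a labeling $z$, consider the largest of the quantities $|\sum_iz_i(y)-n(y)|$ and $\miss(T,z)-c_T\opt(T)$, over $y\in\mY$ and $T\in\mT$. It is positive and continuous on the compact set of all labelings, so it is at least $\eta N$ for some $\eta>0$. On $m$ copies of the dataset it is at least $\eta mN$, as we see by averaging the labeling over the copies. Thus allowing bias and additive error of size $o(N)$ makes no further target achievable.

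\subsection{Proof of Theorem~\ref{thm:region}: the conditions are sufficient}

Assume (i) and (ii), and run the rule of Section~\ref{sec:details}.

\medskip\noindent\textbf{Step 1: One record.} In this step we fix a record and drop its index. We also condition on which side of the priority question is eligible, if there is such a question. Probabilities are then over the independent variables $t$ and $u$. We have
\begin{equation}\label{eq:product}
a_Sa_T\geq\tfrac14\qquad\text{for any two different eligible groups }S,T.
\end{equation}
If they belong to different questions, this is condition (i). If $T=S^c$, their question has two eligible sides, so it is not the priority question and $a_S=a_T\geq1/2$.

Call a group $T$ \emph{heavy} if it is eligible and $q(T)>a_T$. Only heavy groups can be confirmed. \emph{Any two heavy groups intersect}: if $S\neq T$ are heavy, then \eqref{eq:product} gives
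\[
q(S)+q(T)>a_S+a_T\geq2\sqrt{a_Sa_T}\geq1.
\]

\begin{lemma}\label{lem:consistent}
Any two members of $\sigma$ intersect, and $\sigma$ contains exactly one side of each question.
\end{lemma}

\begin{proof}
Suppose that $S,T\in\sigma$ are disjoint. If $S$ contains a confirmed group $C$, then $C\subseteq T^c$. Also $T$ contains no confirmed group, since such a group would be disjoint from $C$. By \eqref{eq:sigma}, this contradicts $T\in\sigma$. So $S$ contains no confirmed group, and by symmetry neither does $T$. Then both contain $t$, again a contradiction.

It remains to show that at least one of $T,T^c$ lies in $\sigma$. If either contains a confirmed group, that side does. Otherwise the side containing $t$ does.
\end{proof}

\begin{lemma}\label{lem:point}
If $T$ is eligible and $s=q(T)$, then $s\Pr(T\notin\sigma)\leq a_T(1-s)$.
\end{lemma}

\begin{proof}
\emph{Case 1: $T$ is heavy.} Then $T^c$ contains no heavy group. So $T\notin\sigma$ requires both $t\notin T$ and $u\leq a_T/s$. This event has probability $(1-s)a_T/s$.

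\emph{Case 2: $T$ is not heavy, and $T^c$ contains no heavy group.} Then $s\leq a_T$, and $T\notin\sigma$ requires $t\notin T$. Hence $s\Pr(T\notin\sigma)\leq s(1-s)\leq a_T(1-s)$.

\emph{Case 3: $T^c$ contains a heavy group.} Among such groups, choose $C$ to minimize $a_C/q(C)$. This ratio is less than $1$, and $0<q(C)\leq1-s$. If $u\leq a_C/q(C)$, no group inside $T^c$ is confirmed. If also $t\in T$, then $T\in\sigma$. Thus $\Pr(T\in\sigma)\geq s\,a_C/(1-s)$, and
\[
s\Pr(T\notin\sigma)\leq s-\frac{a_Cs^2}{1-s}\leq a_T(1-s).
\]
The last inequality holds because $a_T(1-s)+a_Cs^2/(1-s)\geq2s\sqrt{a_Ta_C}\geq s$, by \eqref{eq:product}.
\end{proof}

For crossed groups we need a stronger estimate, which also pays for disagreement with the sampled label.

\begin{lemma}\label{lem:crossed}
Let $T$ be crossed, and let $s=q(T)$. If there is a priority question, assume that $T$ contains neither $R$ nor $R^c$. Then
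\[
s\Pr(T\notin\sigma)+\Pr(T\in\sigma,\ t\notin T)\leq\min\{s,\ a_T(1-s)\}.
\]
\end{lemma}

\begin{proof}
By condition (ii), $a_T\geq1$, so $T$ is eligible. If $T$ contains no heavy group, then $T\in\sigma$ implies $t\in T$. The second term vanishes, and Lemma~\ref{lem:point} gives the result.

Now suppose that $T$ contains a heavy group $C$. By assumption $C$ is not a side of the priority question, so $s\geq q(C)>a_C\geq1/2$. Since $T^c$ contains no heavy group, $t\in T$ implies $T\in\sigma$. The events $\{T\notin\sigma\}$ and $\{T\in\sigma,\ t\notin T\}$ are therefore disjoint subsets of $\{t\notin T\}$. The left side is at most $1-s$, which is at most both $s$ and $a_T(1-s)$.
\end{proof}

\medskip\noindent\textbf{Step 2: Summing over records.} We now remove the conditioning on eligibility. Define
\[
P(T)=\sum_iq_i(T)\Pr(T\notin\sigma_i),\qquad \out(T,w)=\sum_{i}\sum_{\sigma\ni T}\sum_{y\notin T}w(i,\sigma,y).
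\]
Let $w^0$ denote the initial weights, so that $\out(T,w^0)=\sum_i\Pr(T\in\sigma_i,\ t_i\notin T)$. We claim that
\begin{equation}\label{eq:A}
P(T)\leq c_T\opt(T)\qquad\text{for every }T\in\mT.
\end{equation}
Write $s_i=q_i(T)$. If $T$ is always eligible, the $i$th term of $P(T)$ is at most $\min\{s_i,a_T(1-s_i)\}$ by Lemma~\ref{lem:point}. If $T=R$, it is eligible with probability $b_i$, so the $i$th term is at most $(1-b_i)s_i+b_ia_T(1-s_i)$. The same holds for $R^c$ with its minimizer $1-b$. In each case Lemma~\ref{lem:sum} gives \eqref{eq:A}.

Next, every crossed question has a side $T$ such that
\begin{equation}\label{eq:B}
P(T)+\out(T,w^0)\leq c_T\opt(T).
\end{equation}
By Lemmas~\ref{lem:sum} and~\ref{lem:crossed}, it suffices to find a side that satisfies the hypothesis of Lemma~\ref{lem:crossed}. If there is no priority question, either side works. Otherwise, $R$ is uncrossed by condition (ii). So some side $T$ of the crossed question is disjoint from some side of the priority question. The questions differ, so $T$ is a proper subset of the other side. Hence $T$ contains neither $R$ nor $R^c$.

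\medskip\noindent\textbf{Step 3: The swaps.}

\begin{lemma}\label{lem:swap}
The swap step terminates. Its final weights $w$ satisfy $\out(U,w)\leq\out(U,w^0)$ for all $U\in\mT$, and every uncrossed question has a side $T$ with $\out(T,w)=0$.
\end{lemma}

\begin{proof}
Consider a swap for the uncrossed question $\{T,T^c\}$. It involves triples $(i,\sigma,y)$ and $(i',\sigma',y')$ with
\[
T\in\sigma,\qquad y\in T^c,\qquad T^c\in\sigma',\qquad y'\in T.
\]
For any $U\in\mT$, the swap changes $\out(U,w)$ by
\[
\delta\,\bigl(\mathbf1[U\in\sigma]-\mathbf1[U\in\sigma']\bigr)\bigl(\mathbf1[y\in U]-\mathbf1[y'\in U]\bigr).
\]
By Lemma~\ref{lem:consistent}, this expression is the same for $U$ and $U^c$. Suppose that it is positive. Replacing $U$ by $U^c$ if necessary, we have
\[
U\in\sigma,\qquad U^c\in\sigma',\qquad y\in U,\qquad y'\in U^c.
\]
Lemma~\ref{lem:consistent}, applied to $\sigma$ and to $\sigma'$, shows that $U\cap T$ and $U^c\cap T^c$ are nonempty. Also $y\in U\cap T^c$ and $y'\in U^c\cap T$. So $U$ crosses $T$, a contradiction. Thus no swap increases any $\out(U,w)$.

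Each swap for $\{T,T^c\}$ empties at least one triple that violates a side of this question. The two triples that gain weight violate neither side. So finitely many swaps make $\out(T,w)$ or $\out(T^c,w)$ zero. Later swaps keep it zero.
\end{proof}

\medskip\noindent\textbf{Step 4: Conclusion.} Swaps preserve the totals
\[
\sum_yw(i,\sigma,y)=\Pr(\sigma_i=\sigma)\qquad\text{and}\qquad\sum_{i,\sigma}w(i,\sigma,y)=n(y).
\]
So $z$ is an unbiased labeling. Splitting according to whether $T\in\sigma$, we get
\[
1-z_i(T)\leq\Pr(T\notin\sigma_i)+\sum_{\sigma\ni T}\sum_{y\notin T}w(i,\sigma,y).
\]
Multiplying by $q_i(T)\leq1$ and summing gives
\begin{equation}\label{eq:final}
\miss(T,z)\leq P(T)+\out(T,w)\qquad\text{for every }T\in\mT.
\end{equation}
For an uncrossed question, choose the side with $\out(T,w)=0$ and apply \eqref{eq:A}. For a crossed question, choose the side in \eqref{eq:B} and use $\out(T,w)\leq\out(T,w^0)$. In both cases $\miss(T,z)\leq c_T\opt(T)$ for the chosen side. By \eqref{eq:sym}, the same bound holds for the other side. \qed

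\subsection{Proof of Theorem~\ref{thm:common}}

\noindent\textbf{Proof for Part (i).} Apply Theorem~\ref{thm:region} to a constant target $c$. With one question there is no condition. With at least two, condition (i) says that $c\geq3/2$. Condition (ii) raises this to $c\geq2$ exactly when there is a crossing.

\medskip\noindent\textbf{Proof for Part (ii).} Set $c_T=3/2$ for uncrossed $T$ and $c_T=2$ for crossed $T$. Both conditions of Theorem~\ref{thm:region} hold, so confirm and swap attains these ratios. There is no priority question.

Let $T$ be uncrossed and $s_i=q_i(T)$, so that $\hit(T,q)=\sum_is_i^2$. Lemma~\ref{lem:swap} leaves two cases. Suppose first that $\out(T,w)=0$. No group is confirmed when $u_i\leq1/2$, so $\Pr(T\in\sigma_i)\geq s_i/2$. By \eqref{eq:final},
\[
\hit(T,z)\geq n(T)-P(T)=\sum_is_i\Pr(T\in\sigma_i)\geq\tfrac12\sum_is_i^2.
\]
Suppose instead that $\out(T^c,w)=0$. Then \eqref{eq:sym}, \eqref{eq:final} and Lemma~\ref{lem:point} for $T^c$ give $\miss(T,z)\leq P(T^c)\leq\frac12\sum_is_i$. Hence $\hit(T,z)\geq\frac12\sum_is_i\geq\frac12\sum_is_i^2$.

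\medskip\noindent\textbf{Proof for Part (iii).} For $\varepsilon\in(0,1)$, take one record $\star$ with scores $(1-\varepsilon,\varepsilon,0)$ and $M$ records with $(\varepsilon/M,0,1-\varepsilon/M)$. Then $n(1)=1$, $\opt(\{1\})\leq\varepsilon$ and $\hit(\{2\},q)=\varepsilon^2$. An unbiased labeling with ratio at most $3/2$ on class 1 satisfies
\[
\varepsilon+(1-\varepsilon)\bigl(1-z_\star(1)\bigr)-\frac\varepsilon M\;\leq\;\miss(\{1\},z)\;\leq\;\frac{3\varepsilon}2.
\]
Therefore
\[
\hit(\{2\},z)=\varepsilon z_\star(2)\leq\varepsilon\bigl(1-z_\star(1)\bigr)\leq\frac{1/2+1/M}{1-\varepsilon}\,\varepsilon^2.
\]
The fraction is below $\beta$ for small $\varepsilon$ and large $M$. \qed

\subsection{Proof of Theorem~\ref{thm:existing}}

\noindent\textbf{Proof for Part (i).} With $s_i=q_i(T)$, we have $\miss(T,q)=\sum_is_i(1-s_i)$. Each term is at most $\min\{s_i,1-s_i\}$, so Lemma~\ref{lem:sum} gives ratio at most $2$. For tightness, take $M$ records with $s_i=1/M$ and $M$ records with $s_i=1-1/M$. Then $\miss(T,q)=2-2/M$ and $\opt(T)\leq1$.

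\medskip\noindent\textbf{Proof for Part (ii).} Let $z$ be a matching solution, and let $b$ minimize \eqref{eq:opt} for $\{y\}$. Put $d_i=b_i-z_i(y)$, so that $\sum_id_i=0$. We may assume that $d\neq0$.

Suppose that $d_i>0>d_j$. Then $z_i(v)>0$ for some $v\neq y$, and $z_j(y)>0$. Exchanging a little of these two labels cannot improve accuracy, so $q_i(y)+q_j(v)\leq q_i(v)+q_j(y)$. It follows that $q_i(y)-q_j(y)\leq q_i(v)\leq1-q_i(y)$. With $\mu=\min\{q_j(y):d_j<0\}$, we obtain
\begin{align*}
\miss(\{y\},z)-\opt(\{y\})=\sum_id_i\bigl(q_i(y)-\mu\bigr)
&\leq\sum_{i:d_i>0}d_i\bigl(1-q_i(y)\bigr)\\
&\leq\sum_ib_i\bigl(1-q_i(y)\bigr)=\opt(\{y\}).
\end{align*}

For tightness, use the dataset \eqref{eq:contested} with $\alpha<1/2$. The records other than $\star$ are identical, so the objective is an affine function of $z_\star$. When $\star$ receives label 1, 2 or 3, the objective exceeds $(M-1)(1-1/M)$ by
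\[
\alpha\bigl(1+\tfrac1M\bigr),\qquad(1-\alpha)\bigl(1+\tfrac1M\bigr),\qquad\tfrac2M-1,
\]
respectively. Matching therefore gives $\star$ label 2. Then $\miss(\{1\},z)=1-(1-\alpha)/M$, while $\opt(\{1\})\leq1-\alpha$. The ratio tends to $2$ as $M\to\infty$ and $\alpha\uparrow1/2$.

The remaining examples use a standard certificate. Adding a bonus $\lambda_y$ to every score of class $y$ changes the objective of every unbiased labeling by the same constant. So if some unbiased labeling uses only labels that maximize $q_i(y)+\lambda_y$, then every matching solution does.

Take ten records with $(\frac45,0,\frac15)$ and ten with $(\frac12,\frac12,0)$. The class totals are $(13,5,2)$. With $\lambda=(0,0,\frac12)$, the only maximizer for the first kind is class 1, and all three classes tie for the second kind. An unbiased labeling can thus use only maximizers, by giving the second kind the counts $(3,5,2)$. Every matching solution therefore gives label 3 only to the second kind. So $\hit(\{3\},z)=0$, whereas $\hit(\{3\},q)=2/5$.

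\medskip\noindent\textbf{Proof for Part (iii).} Choose classes $1,2,3\in T$ and $1',2',3'\in T^c$. Put $\varepsilon=1/(5M)$, and take $10M$ records of each of the following kinds.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc|ccc}
 &1&2&3&1'&2'&3'\\ \hline
A&\frac45&0&\frac15&0&0&0\\
B&\frac{1-\varepsilon}2&\frac{1-\varepsilon}2&0&0&0&\varepsilon\\
A'&0&0&0&\frac45&0&\frac15\\
B'&0&0&\varepsilon&\frac{1-\varepsilon}2&\frac{1-\varepsilon}2&0
\end{array}
\]
The totals in each triple of classes are $(13M-1,\ 5M-1,\ 2M+2)$, so $n(T)=20M$. Selecting $A$ and $B$ in \eqref{eq:opt} gives $\opt(T)\leq10M\varepsilon=2$.

Give classes $3$ and $3'$ the bonus $(1-3\varepsilon)/2$, and the other classes no bonus. The sets of maximizers for $A$, $B$, $A'$ and $B'$ are then
\[
\{1\},\qquad\{1,2,3'\},\qquad\{1'\},\qquad\{1',2',3\}.
\]
There is an unbiased labeling that uses only maximizers. It labels all of $A$ as 1, gives the labels $1,2,3'$ to $3M-1$, $5M-1$ and $2M+2$ records of $B$, and treats $A'$ and $B'$ symmetrically. By the certificate, every matching solution gives all $2M+2$ labels of class $3'$ to records of kind $B$. These records have $q_i(T)=1-\varepsilon$, so
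\[
\miss(T,z)\geq(2M+2)(1-\varepsilon)\geq2M.
\]
The error rate on the question $\{T,T^c\}$ is thus at least $1/10$, while the optimal rate is at most $1/(10M)$. \qed

\end{document}
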